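# Cutting Planes Converge Linearly for Typical Constraint Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Training with dataset constraints, as proposed by Goh et al. (2016), leads to a concave maximization over $m$ Lagrange multipliers, which is solved by cutting planes. The rule that they analyze for placing cuts is intractable, while the published guarantees for the simple rules used in practice are polynomial in $1/\epsilon$. We ask how much the rule matters when the constraint bounds, which the user supplies, are not chosen adversarially. On every instance, for bounds drawn uniformly from the range of the constraint values, every rule that queries a sufficiently high point of the current model stops after $2^{O(m)}\ln(1/\epsilon)$ iterations in expectation. This covers Kelley's method, the level method and a weighted analytic center method. It permits inexact solves, and needs no smoothness or growth condition. If $m\ge2$ and each bound is random only within an interval of relative length $\sigma$, then the worst expected count over this class of rules is $(\sigma+\epsilon)^{-(m-1)/2}\ln(2+\sigma/\epsilon)$, up to a factor $2^{O(m)}$ in either direction.

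## 1 Ways to choose a cut

Goh et al. [2016] express goals such as fairness, recall and low churn as $m$ upper bounds on classification rates. Their training procedure maximizes a concave function of the corresponding multipliers, and pays for each evaluation with an approximate SVM solve. Each solve adds a cut to a piecewise linear upper model of the function. Where to solve next is left to a subroutine, the CutChooser, for which there are several natural candidates.

**Center of mass:** One may query the centroid of the region between the model and the best known value. Goh et al. prove that this converges linearly, and point out that the centroid is hard to compute.

**Maximization:** One may query a maximizer of the model, which takes one linear program. This is the method of Kelley [1960] and Cheney and Goldstein [1959], or equivalently unstabilized column generation. Goh et al. use an inexact version in their churn experiments, and leave it without a rate.

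**Level projection:** One may project the previous query onto a superlevel set of the model. Lemaréchal et al. [1995] prove an $O(1/\epsilon^2)$ bound for this rule. In experiments it behaves as if it converged linearly [Ben-Tal and Nemirovski, 2005].

**Analytic center:** One may replace the centroid with the maximizer of a weighted sum of logarithms of slacks [Goffin and Vial, 2002]. When all cuts are kept, the standard guarantees are again polynomial in $1/\epsilon$ [e.g. Kiwiel, 1996].

A worst-case analysis lets an adversary choose the entire objective. With dataset constraints, however, its linear part is the vector of constraint bounds. These come from the user, who often tries a range of them: Goh et al. sweep the churn target, for example. This suggests a question. *If the data are arbitrary but the bounds are typical, does the choice of rule still decide whether convergence is linear?*

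We show that it does not, for a broad class of rules, and determine how much uncertainty in the bounds this requires.

## 2 Optimization problem

Fix an instance of the convex subproblem of Goh et al. (their Problem 3). Write $f(w,b)$ for its objective, $r(w,b)\in\mathbb R^m$ for the left-hand sides of its constraints, and $\gamma\in\mathbb R^m$ for their bounds. The function $F(v)=\min_{w,b}\,[f(w,b)+\langle v,r(w,b)\rangle]$ does not depend on $\gamma$, and the dual has the following form.

**Problem 1.** *Maximization over the multipliers*
$$\underset{v\in\mathcal V}{\text{maximize}}\quad F_\gamma(v)=F(v)-\langle\gamma,v\rangle .$$

We assume only that $\mathcal V\subset\mathbb R^m$ is compact and convex, and that $F$ is concave and continuous on it. Our results therefore apply equally to other Lagrangian duals, and to any Lipschitz convex minimization with a random linear term. Algorithm 1 restates Algorithm 2 of Goh et al.

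> **Algorithm 1.** Cutting planes, given $l_0\le\max_{\mathcal V}F_\gamma\le u_0$ and $\epsilon>0$.
>
> Let $c_0$ be the constant function $u_0$. For $t=1,2,\dots$
>
> 1. Set $h_t=\min_{s<t}c_s$, $\;U_t=\max_{\mathcal V}h_t$ and $L_t=\max_{s<t}l_s$.
> 2. Stop if $U_t-L_t\le\epsilon$.
> 3. The CutChooser picks $v_t\in\mathcal V$ and a tolerance $\epsilon_t\ge0$.
> 4. The solver returns a cut $c_t(v)=u_t+\langle r_t-\gamma,\,v-v_t\rangle$ with $c_t\ge F_\gamma$ on $\mathcal V$, and a number $l_t\le F_\gamma(v_t)$ with $u_t-l_t\le\epsilon_t$.

For an SVM solver, $u_t$ and $l_t$ are the primal and dual values, and $r_t$ lists the constraint values of the returned classifier.

Suppose that $\|r_t-\gamma\|_\infty\le R$ always holds, and let $B=\max\{u_0-l_0,\;R\operatorname{diam}_1\mathcal V\}$, where $\operatorname{diam}_1$ is the $\ell^1$ diameter. We measure objective values in units of $B$, constraint values in units of $R$, and multipliers in units of $B/R$. Hence we may assume throughout that
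$$\|r_t-\gamma\|_\infty\le1,\qquad \operatorname{diam}_1\mathcal V\le1,\qquad u_0-l_0\le1,\qquad 0<\epsilon\le1. \tag{1}$$

**Definition 1.** For $\theta\in(0,1]$, iteration $t$ is *$\theta$-optimistic* if
$$h_t(v_t)-L_t\ge\theta\,(U_t-L_t)\qquad\text{and}\qquad \epsilon_t\le\tfrac12\big(h_t(v_t)-L_t\big).$$

Table 1 shows that the rules of Section 1 are optimistic at every iteration. The first two use the tolerances of Goh et al., and the last two may use any tolerance allowed by Definition 1.

**Table 1:** Optimistic rules.

| Rule | $\theta$ | Reason |
|---|---|---|
| Center of mass | $1/(e(m+1))$ | Lemma 5 of Goh et al. |
| Maximization, with any tie-breaking | $1$ | By definition |
| Projection, in any norm, onto $\{h_t\ge L_t+\theta(U_t-L_t)\}$ | $\theta$ | By definition |
| Weighted analytic center | $1/2$ | See below |

In the last row, $\mathcal V$ is a full-dimensional polytope. Let $p_1,\dots,p_N$ be the slacks of its facets and of the inequalities $z\le c_s(v)$. The center $x=(v_t,z)$ maximizes $N\ln(z-L_t)+\sum_i\ln p_i$, a weighting due to Renegar [1988]. Stationarity gives $N(z'-L_t)/(z-L_t)+\sum_ip_i(x')/p_i(x)=2N$ for every $x'=(v',z')$. Taking $x'$ at the top of the model shows that $z-L_t\ge(U_t-L_t)/2$.

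Let $T(\gamma,\epsilon)$ be the largest number of $\theta$-optimistic iterations in any run of Algorithm 1 satisfying (1). The maximum is taken *after* $\gamma$ is drawn, so both the rule and the solver may be adversaries who know $\gamma$. A run may also contain other iterations, which are not counted. An upper bound on $\mathbb E\,T$ means that $T$ has a measurable majorant obeying that bound.

We write $\mu$ for Lebesgue measure, and $a\lesssim b$ if $a\le(2/\theta)^{Cm}\,b$ for an absolute constant $C$. A *convex body* is a compact convex set with nonempty interior.

### 2.1 Typical bounds

**Theorem 1.** *Let $A,G\subset\mathbb R^m$ be convex bodies. Draw $\gamma$ uniformly from $A$, and consider runs in which every $r_t$ lies in $G$. Then*
$$\mathbb E\,T(\gamma,\epsilon)\;\lesssim\;\sqrt{\frac{\mu(A+G)}{\mu(A)}}\;\ln\frac2\epsilon .$$
*In particular, if $A=G$ and $\theta$ is constant, then $\mathbb E\,T\le2^{O(m)}\ln(2/\epsilon)$.*

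The bound holds uniformly over $F$ and at every accuracy. The size of $\mathcal V$ enters only through the units of $\epsilon$, inside the logarithm. For the maximization rule of Goh et al., each iteration costs one linear program and one SVM solve with tolerance at least $\epsilon/2$. Thus, for fixed $m$ and typical bounds, their logarithmic iteration count holds without a center of mass oracle.

**Corollary 1.** *For every $F$ and Lebesgue-almost every $\gamma$, we have $T(\gamma,\epsilon)=O\big(\ln(1/\epsilon)\,(\ln\ln(1/\epsilon))^2\big)$ as $\epsilon\to0$.*

The proof does not show that each iteration makes progress. Instead, it counts the cuts of each depth $\delta$. A multiplier vector $v$ is $\delta$-optimal for some convex set of bounds. If this set is large, then cuts near $v$ can be packed closely, and a random $\gamma$ is also more likely to lead the algorithm there. When $A=G$, the expected count is therefore controlled by the integral over $v$ of the *squared* volume of this set. We bound that integral independently of $F$ (Lemma 3).

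### 2.2 Nearly fixed bounds

A user may have narrow ranges in mind for the bounds, or may fix some of them exactly.

**Theorem 2.** *Let the coordinates of $\gamma$ be independent and uniform on arbitrary intervals of lengths $0\le\sigma_1\le\dots\le\sigma_m\le1$.*

*(a) If $m\ge2$ and every $\sigma_j$ equals $\sigma$, then*
$$\mathbb E\,T(\gamma,\epsilon)\lesssim(\sigma+\epsilon)^{-(m-1)/2}\,\ln\Big(2+\frac\sigma\epsilon\Big).$$

*(b) In general,*
$$\mathbb E\,T(\gamma,\epsilon)\lesssim\ln\frac2\epsilon\cdot\ln\Big(2+\frac1{\sigma_1+\epsilon}\Big)\cdot\prod_{j=2}^m(\sigma_j+\epsilon)^{-1/2}.$$

By part (b), one bound can be fully adversarial at the price of a logarithm. The churn experiment of Goh et al. has this shape, with a fixed recall bound and a varying churn target. Averaging over targets in an interval of length $\sigma$ gives $O(\sigma^{-1/2}\ln^2(2/\epsilon))$ iterations for a given subproblem.

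Part (a) is sharp in $\sigma$ and $\epsilon$ simultaneously. In particular, its two factors must be multiplied, rather than added.

**Theorem 3.** *Let $m\ge2$, $\sigma\ge0$, $\epsilon>0$ and $\sigma+\epsilon\le2^{-11}$. There are an instance of Problem 1 and a cube of side $\sigma$ such that, for every $\gamma$ in the cube, each of the following can take at least*
$$\big(10^6(\sigma+\epsilon)\big)^{-(m-1)/2}\,\log_4\Big(2+\frac\sigma\epsilon\Big)$$
*iterations while satisfying (1):*

*(i) a $\frac12$-optimistic rule with an exact solver;*

*(ii) the maximization rule with $\epsilon_t=(U_t-L_t)/2$, for suitable tie-breaking and solver responses.*

Taking $\sigma$ to be a small constant shows that exponential dependence on $m$ is unavoidable for this class of rules.

Two limits on these results should be noted. First, Theorem 3 concerns general instances of Problem 1 and the worst permitted behavior. It does not say that a particular implementation is slow on SVMs. Second, Theorems 1 and 2 require $F$ to be fixed before $\gamma$ is drawn. In the majorization-minimization loop of Goh et al., this holds in the first round if the starting point is fixed. It holds in later rounds if the bounds are loosened by a fresh random amount each time.

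We prove Theorem 3 in Section 4, and the upper bounds in Appendices A–C.

## 3 Related work

For Kelley's method with exact cuts, Lan [2022, Proposition 1] proves a bound of $(1+1/\epsilon)^m$ iterations. Known examples make the method exponentially slow in the dimension [Nesterov, 2004, Section 3.3], or polynomially slow in $1/\epsilon$ in fixed dimension [Hiriart-Urruty and Lemaréchal, 1993, Chapter XV]. The latter example is due to Nemirovski. Our hard instance borrows its idea of a flat region surrounded by a curved wall, and makes the difficulty recur at every scale after a tilt.

The level method and the variant of Drori and Teboulle [2016] have dimension-free $O(1/\epsilon^2)$ guarantees, which are preferable to ours when $m$ is large. Methods with carefully chosen centers need only $O(m\ln(m/\epsilon))$ iterations on every instance [Vaidya, 1996; Jiang et al., 2020]. We do not improve on those methods. Our result is that, for fixed $m$, the simpler rules typically have the same dependence on $\epsilon$.

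Linear rates for Kelley-type methods are classical under strong convexity assumptions [Wolfe, 1970]. It is also known that almost every tilt of a convex function has a well-behaved minimizer [Drusvyatskiy and Lewis, 2011], although such qualitative results give no iteration count that is uniform over functions. Our model is a form of smoothed analysis [Spielman and Teng, 2004] in which only the $m$ right-hand sides are perturbed. We know of no earlier linear rate, in expectation or otherwise, for Kelley's method or the level method that holds for arbitrary Lipschitz convex functions.

Our tools come from convex geometry. The count in Appendix B is related to the economic cap coverings of Bárány and Larman [1988], and $(m-1)/2$ is the exponent of polytope approximation [Dudley, 1974]. Arya et al. [2023] use volume products to obtain coverings with singly exponential dependence on the dimension, as we do. The change of variables in Lemma 3 was used by Klartag [2006] to study isotropic constants. The division into deep and shallow cuts follows Goh et al.

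## 4 Hard instances

### 4.1 A curved wall

*Proof of Theorem 3.* We build an instance with $R=2$ and $B=16$. Before rescaling, the target accuracy is therefore $16\epsilon$, and the cube must have side at least $2\sigma$.

Let $k=m-1$. On $\mathbb R^k$, use the normalized inner product $y\cdot y'=\frac1k\sum_jy_jy'_j$, with norm $|y|$. Write $v=(y/k,z)$, and define
$$\mathcal V=\{y\in[-1,1]^k,\ z\in[-3,3]\},\qquad F(v)=\min\{0,\;z-|y|^2\},\qquad l_0=-1,\quad u_0=1 .$$
Then $\operatorname{diam}_1\mathcal V=8$. Put $s_0=16(\sigma+\epsilon)$, and let $\gamma=(\bar\gamma,s)$ be any point of the cube $[-s_0/2,s_0/2]^k\times[s_0,2s_0]$. Notice that $s\le1/64$.

Set $y^*=-\bar\gamma/(2s)\in[-\frac14,\frac14]^k$, and change coordinates to $x=y-y^*$ and $\omega=z-2y^*\cdot y+|y^*|^2$. After subtracting the constant $s|y^*|^2$ from all objective values,
$$F_\gamma=\min\{-s\omega,\;(1-s)\omega-|x|^2\}.$$
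Its maximum is $0$, attained at $(x,\omega)=(0,0)$. It has the *flat cut* $-s\omega$, and the affine *wall cuts*
$$W_p=(1-s)\omega-|x|^2+|x-p|^2 .$$
We will only use $x,p\in[0,\frac12]^k$ and $\omega\in[-1,2]$. These points lie in $\mathcal V$, and these cuts have slopes with respect to $v$ of $\ell^\infty$ norm at most $2$.

Both runs proceed in stages $i=0,1,\dots$, with $\delta=2s4^{-i}$ and $a=2^{-i-1}$, so that $a^2=\delta/(8s)$. Let $P_i$ be a maximal $\sqrt{2\delta}$-separated subset of $[3a/4,a]^k$. A ball of radius $\sqrt{2\delta}$ in our norm has volume at most $(4\pi e\delta)^{k/2}$, so
$$\#P_i\ge\Big(\frac{a^2/16}{4\pi e\delta}\Big)^{k/2}=(512\pi e\,s)^{-k/2}\ge\big(10^6(\sigma+\epsilon)\big)^{-k/2}.$$
The points of $P_i$ are also at distance at least $a/2\ge\sqrt{2\delta}$ from the origin and from all points of earlier stages.

In stage $i$, for each $p\in P_i$ in turn, we query $x=p$ and $\omega=(|p|^2-\delta)/(1-s)$. At this point,
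$$W_p=-\delta,\qquad -s\omega\ge-2sa^2=-\delta/4,\qquad W_{p'}\ge\delta\ \text{ for }p'=0\text{ and every earlier }p'. \tag{2}$$
Hence $F_\gamma=-\delta$ there, and the solver answers exactly with $W_p$. It remains to make these queries legal.

*Run (i).* First query $(0,-1)$, obtaining $W_0$, and then $(0,2)$, obtaining the flat cut. Both queries maximize the current model. Now $U=0$ and $L=-2s$. Whenever $U=0$ and $L=-\delta$, a query is $\frac12$-optimistic if its model value is at least $-\delta/2$. By (2), all queries of the stage qualify, and they leave $U$ and $L$ unchanged. End the stage by querying $(0,\delta/(4s))$, where the model and $F_\gamma$ both equal $-\delta/4$. This raises $L$ to $-\delta/4$, as the next stage requires.

*Run (ii).* Here the flat cut is never returned. First query $(0,0)$, and answer with the constant cut $2s$ and the lower bound $-2s$. Each stage then begins with $U=\delta$ and $L=-\delta$. By (2), its queries maximize the model. End the stage at $(0,2\delta)$, which remains a maximizer throughout, and where $F_\gamma=-2s\delta\ge-\delta/4$. Answer with the constant cut $\delta/4$ and the lower bound $-\delta/4$. These differ by less than the tolerance $\delta$.

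Both runs complete every stage with $\delta>16\epsilon$. Since $2s\ge32(\sigma+\epsilon)$, there are at least $\log_4(2+\sigma/\epsilon)$ such stages. ∎

### 4.2 One fixed bound

The second logarithm in Theorem 2(b) is also needed. Take $m=1$, $\mathcal V=[0,1]$, $F=0$, $\gamma=0$, $l_0=0$ and $u_0=1$, and use the maximization rule with $\epsilon_t=(U_t-L_t)/2$. The solver always reports $l_t=0$.

When $U=\delta=4^{-i}$, query $q=\delta,4\delta,\dots,\frac14$, and answer with the cuts $\frac\delta4(1+v/q)$. Then query $1$, and answer with the constant $\delta/4$. Every query maximizes the model, and every answer is within the tolerance $\delta/2$. Stage $i$ takes $i+1$ iterations, for a total of $\Omega(\ln^2(1/\epsilon))$. For larger $m$, use $\mathcal V=[0,1]\times\{0\}^{m-1}$.

## A From runs to chains

Our first step replaces the algorithm with a geometric object. For $r\in\mathbb R^m$ and $v\in\mathcal V$, define
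$$\phi(r)=\max_{\mathcal V}F_r,\qquad D(v,r)=\phi(r)+\langle r,v\rangle-F(v)\ge0 .$$
Thus $D(v,r)$ is the suboptimality that $v$ would have if the bounds were $r$. Both $\phi$ and $D(v,\cdot)$ are finite and convex on $\mathbb R^m$, and hence continuous.

**Definition 2.** A *$(\delta,\eta)$-chain for $\gamma$* is a sequence of pairs $(v_i,r_i)\in\mathcal V\times\mathbb R^m$ such that
$$D(v_i,\gamma)\le\delta,\qquad D(v_i,r_i)\le\delta,\qquad \langle r_i-\gamma,\,v_j-v_i\rangle\ge\eta\delta\quad\text{for all }i<j .$$

Every subsequence of a chain is a chain.

**Lemma 1.** *Let $\eta=\theta/16$ and $\Delta=\{2\epsilon,4\epsilon,8\epsilon,\dots\}\cap(0,1/\eta)$. In any run, apart from at most $1+(4/\theta)\ln(1/\epsilon)$ exceptions, the pairs $(v_t,r_t)$ of the $\theta$-optimistic iterations can be partitioned into $(\delta,\eta)$-chains for $\gamma$, with at most $\lceil2/\eta\rceil$ chains for each $\delta\in\Delta$.*

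*Proof.* For an optimistic iteration, write
$$z_t=h_t(v_t),\qquad a_t=z_t-L_t\ge\theta(U_t-L_t),\qquad d_t=z_t-u_t .$$
We call $d_t$ the depth of the cut.

*Shallow cuts:* If $d_t\le a_t/4$, then $l_t\ge z_t-d_t-\epsilon_t\ge L_t+a_t/4$. The gap $U_t-L_t$ is therefore multiplied by at most $1-\theta/4$. This gap never increases, starts at no more than $1$, and exceeds $\epsilon$ whenever a query is made. The shallow cuts are thus the stated exceptions.

*Deep cuts:* Otherwise $d_t>a_t/4>4\eta\epsilon$. Also $d_t\le2$, since (1) gives $u_t\ge\max_{\mathcal V}c_t-1\ge l_0-1\ge U_t-2$. Hence $2\eta\delta<d_t\le4\eta\delta$ for some $\delta\in\Delta$, and for this $\delta$ we have $4d_t/\theta\le\delta$. Because $L_t\le\phi(\gamma)\le U_t$ and $\epsilon_t<2d_t$,
$$D(v_t,\gamma)\le U_t-l_t\le(U_t-z_t)+d_t+\epsilon_t\le\Big(\frac1\theta-1\Big)a_t+3d_t\le\frac{4d_t}\theta\le\delta .$$
Next, for every $v\in\mathcal V$, the inequality $F_\gamma\le c_t$ gives
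$$F_{r_t}(v)-F_{r_t}(v_t)=F_\gamma(v)-\langle r_t-\gamma,v-v_t\rangle-F_\gamma(v_t)\le u_t-l_t\le\epsilon_t .$$
It follows that $D(v_t,r_t)\le\delta$.

Finally, $|z_t-\phi(\gamma)|\le U_t-L_t\le4d_t/\theta\le\delta$. We can therefore split the deep cuts with this $\delta$ into $\lceil2/\eta\rceil$ groups, in each of which the $z_t$ differ by at most $\eta\delta$. For $s<t$ in one group, $c_s(v_t)\ge h_t(v_t)=z_t$, so
$$\langle r_s-\gamma,v_t-v_s\rangle\ge z_t-u_s=d_s+z_t-z_s\ge\eta\delta .$$
Each group is a chain. ∎

## B Counting chains

We will use two classical volume inequalities, in the following combined form. Here $K^\circ=\{y:\langle x,y\rangle\le1\text{ for all }x\in K\}$ is the polar of $K$.

**Theorem 4.** *Every convex body $S\subset\mathbb R^m$ satisfies $\mu(S)\,\mu\big((S-S)^\circ\big)\ge(2m)^{-m}$.*

*Proof.* Every origin-symmetric convex body $K$ has $\mu(K)\mu(K^\circ)\ge\pi^m/m!$. This is the inequality of Bourgain and Milman [1987], with the constant of Kuperberg [2008]. Apply it to $K=S-S$, for which $\mu(K)\le\binom{2m}m\mu(S)\le4^m\mu(S)$ [Rogers and Shephard, 1957]. ∎

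### B.1 Sections

For a convex body $K$ and any $v\in\mathbb R^m$, define
$$\psi_K(v)=\min_{r\in K}\,[\phi(r)+\langle r,v\rangle],\qquad S_K(v,\delta)=\{r\in K:\phi(r)+\langle r,v\rangle\le\psi_K(v)+\delta\}.$$
We call the convex body $S_K(v,\delta)$ a *section*. Since $D\ge0$, we have $\psi_K\ge F$ on $\mathcal V$. Consequently, for $v\in\mathcal V$,
$$r\in K,\ \ D(v,r)\le\delta\quad\Longrightarrow\quad r\in S_K(v,\delta)\ \text{ and }\ 0\le\psi_K(v)-F(v)\le\delta. \tag{3}$$
If $r_0$ attains $\psi_K(v)$, then convexity gives
$$S_K(v,\lambda\delta)-r_0\subseteq\lambda\big(S_K(v,\delta)-r_0\big)\qquad\text{for }\lambda\ge1. \tag{4}$$

With $\delta$ fixed, the width of a section defines a norm:
$$\|y\|_{K,v}=\frac1\delta\max_{r,r'\in S_K(v,\delta)}\langle r-r',y\rangle .$$
A short step in this norm changes the section only slightly, whatever the dimension.

**Lemma 2.** *If $\|v'-v\|_{K,v}\le\frac12$, then $S_K(v,\delta)\subseteq S_K(v',2\delta)$ and $\|\cdot\|_{K,v'}\le2\|\cdot\|_{K,v}$.*

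*Proof.* Let $r_0$ attain $\psi_K(v)$. On $K$, define
$$E(r)=\phi(r)+\langle r,v\rangle-\psi_K(v),\qquad E'(r)=E(r)+\langle r-r_0,v'-v\rangle .$$
The sections at $v'$ are the sublevel sets of $E'-\min E'$. By (4), $|E'-E|\le\frac12\max\{\delta,E\}$. Together with $E'(r_0)=0$, this gives $-\delta/2\le\min E'\le0$.

If $E(r)\le\delta$, then $E'(r)\le3\delta/2\le\min E'+2\delta$, which proves the first claim. If $r\in S_K(v',\delta)$, then $E'(r)\le\delta$, and so $E(r)\le2\delta$. Thus $S_K(v',\delta)\subseteq S_K(v,2\delta)$, and (4) gives the second claim. ∎

The next lemma says that few multiplier vectors can have large sections. It holds for the sections of any bounded lower semicontinuous function $\phi$ on $K$.

**Lemma 3.** *With $C_0=2\pi e^3$,*
$$\int_{\mathbb R^m}\mu\big(S_K(v,\delta)\big)^2\,dv\le\Big(\frac{C_0\delta}m\Big)^m\mu(K).$$

*Proof.* Let $\beta=m/\delta$, and let $p_v$ be the probability density on $K$ proportional to $\exp(-\beta[\phi(r)+\langle r,v\rangle])$. Write $M(v)\in K$ for its mean and $\Sigma(v)\succ0$ for its covariance. Differentiating under the integral shows that $M$ has Jacobian $-\beta\Sigma(v)$. Hence $\langle M(v')-M(v),v'-v\rangle<0$ for $v\ne v'$, and $M$ is injective. Changing variables,
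$$\beta^m\int_{\mathbb R^m}\det\Sigma(v)\,dv\le\mu(K).$$

On $S=S_K(v,\delta)$, the density is at least $e^{-m}\sup p_v$, so $\sup p_v\le e^m/\mu(S)$. The differential entropy of $p_v$ is therefore at least $\ln\mu(S)-m$. It is at most $\frac12\ln\big((2\pi e)^m\det\Sigma(v)\big)$, the entropy of a Gaussian with the same covariance. Thus $\mu(S)^2\le C_0^m\det\Sigma(v)$, and integration completes the proof. ∎

### B.2 The expected length of a chain

We can now prove the main estimate. Notice that its right-hand side depends on neither $F$ nor $\delta$.

**Lemma 4.** *Let $A$ and $G$ be convex bodies, $\delta>0$ and $0<\eta\le1$. There is a measurable function $N$ on $A$ such that every $(\delta,\eta)$-chain for $\gamma\in A$ with all $r_i\in G$ has length at most $N(\gamma)$, and*
$$\frac1{\mu(A)}\int_AN(\gamma)\,d\gamma\le\frac5\eta\Big(\frac{96\,C_0}\eta\Big)^m\sqrt{\frac{\mu(A+G)}{\mu(A)}} .$$

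*Proof.* Let $S(v,\delta)=S_A(v,\delta)+S_G(v,\delta)$ and $\|y\|_v=\|y\|_{A,v}+\|y\|_{G,v}$. The unit ball of this norm is $\delta\,(S(v,\delta)-S(v,\delta))^\circ$. Given a chain, assign to its $i$th pair the cell
$$Q_i=\{v\in\mathbb R^m:\|v-v_i\|_{v_i}\le\eta/16\}.$$

*The cells have bounded overlap.* Suppose that $v\in Q_i\cap Q_j$ with $i<j$, and let $y=v_j-v_i$. By Lemma 2, $\|y\|_v\le\eta/4$. Let $a$ attain $\psi_A(v_i)$ and let $b$ attain $\psi_G(v_j)$. By (3) and Lemma 2,
$$a,\gamma\in S_A(v,2\delta)\qquad\text{and}\qquad b,r_i\in S_G(v,2\delta).$$
Bounding the widths of these sections with (4), we obtain
$$\begin{aligned}
\psi_A(v_j)-\psi_A(v_i)&\le\langle a,y\rangle\le\langle\gamma,y\rangle+2\delta\|y\|_{A,v},\\
\psi_G(v_j)-\psi_G(v_i)&\ge\langle b,y\rangle\ge\langle r_i,y\rangle-2\delta\|y\|_{G,v}.
\end{aligned}$$
The function $\chi=\psi_G-\psi_A$ therefore satisfies
$$\chi(v_j)-\chi(v_i)\ge\eta\delta-2\delta\|y\|_v\ge\eta\delta/2 .$$
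By (3), $|\chi(v_i)|\le\delta$ for every $i$. Hence no point lies in more than $1+4/\eta\le5/\eta$ cells.

*Each cell has substantial weight.* For $v\in Q_i$, (3) and Lemma 2 give $\gamma\in S_A(v,2\delta)$ and $S(v_i,\delta)\subseteq S(v,2\delta)$. By Theorem 4,
$$\int_{Q_i}\mathbf 1[\gamma\in S_A(v,2\delta)]\;\mu(S(v,2\delta))\,dv\;\ge\;\mu(Q_i)\,\mu(S(v_i,\delta))\;\ge\;\Big(\frac{\eta\delta}{32m}\Big)^m .$$
Summing over $i$ shows that the chain has length at most
$$N(\gamma)=\frac5\eta\Big(\frac{32m}{\eta\delta}\Big)^m\int_{\mathbb R^m}\mathbf 1[\gamma\in S_A(v,2\delta)]\;\mu(S(v,2\delta))\,dv .$$
This function is measurable, since the sets involved have closed graphs as functions of $v$.

*Averaging over $\gamma$.* By Tonelli's theorem,
$$\int_AN(\gamma)\,d\gamma=\frac5\eta\Big(\frac{32m}{\eta\delta}\Big)^m\int_{\mathbb R^m}\mu(S_A(v,2\delta))\;\mu(S(v,2\delta))\,dv. \tag{5}$$
On $A+G$, define $\tilde\phi(x)=\min\{\phi(a)+\phi(b):a\in A,\ b\in G,\ a+b=x\}$, which is bounded and lower semicontinuous. The minimum of $\tilde\phi(x)+\langle x,v\rangle$ is $\psi_A(v)+\psi_G(v)$. Thus $S(v,2\delta)$ lies in the section of $\tilde\phi$ of height $4\delta$. Two applications of Lemma 3 give
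$$\int\mu(S_A(v,2\delta))^2dv\le\Big(\frac{2C_0\delta}m\Big)^m\mu(A),\qquad\int\mu(S(v,2\delta))^2dv\le\Big(\frac{4C_0\delta}m\Big)^m\mu(A+G).$$
Apply the Cauchy–Schwarz inequality to (5). The powers of $\delta/m$ cancel, and $32\sqrt8\le96$ yields the claim. ∎

## C Overall convergence rates

Throughout this appendix, $\eta$ and $\Delta$ are as in Lemma 1.

*Proof of Theorem 1.* Both $\#\Delta$ and the number of exceptions in Lemma 1 are $\lesssim\ln(2/\epsilon)$. For each $\delta\in\Delta$ there are at most $\lceil2/\eta\rceil$ chains, and Lemma 4 bounds their lengths. Summing gives the first claim. The second follows from $\mu(A+A)=2^m\mu(A)$. ∎

*Proof of Corollary 1.* Let $A$ be any unit cube, $G=A+[-1,1]^m$ and $\epsilon_i=\exp(-2^i)$. By Theorem 1 and Markov's inequality, $T(\gamma,\epsilon_i)\le i^22^i$ outside a subset of $A$ of measure $\lesssim i^{-2}$. By the Borel–Cantelli lemma, almost every $\gamma\in A$ satisfies this for all large $i$. Since $T(\gamma,\epsilon)$ is nonincreasing in $\epsilon$, the claim holds almost everywhere on $A$. Countably many such cubes cover $\mathbb R^m$. ∎

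Applying Theorem 1 directly to a cube of side $\sigma$ would give $\sigma^{-m/2}$, and would say nothing when $\sigma=0$. For Theorem 2 we therefore modify each chain twice. We first perturb $\gamma$, and then move the $r_i$ onto the facets of a few boxes, which saves one dimension.

*Proof of Theorem 2.* Measure $\gamma$ and all constraint values from the center of the box from which $\gamma$ is drawn. Then $\|\gamma\|_\infty\le\frac12$ and $\|r_t\|_\infty\le\frac32$. Fix $\delta\in\Delta$, and consider a $(\delta,\eta)$-chain produced by Lemma 1.

*Perturbing the bounds.* Let $\gamma'=\gamma+\xi$, where $\xi$ is independent of $\gamma$ and uniform on $[-\eta\delta/2,\eta\delta/2]^m$. Since $\operatorname{diam}_1\mathcal V\le1$, replacing $\gamma$ by $\gamma'$ changes $D(v_i,\gamma)$ and each inner product in Definition 2 by at most $\eta\delta/2$. Our chain is therefore a $(2\delta,\eta/4)$-chain for $\gamma'$.

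The point $\gamma'$ lies in the centered box $A$ with sides $\tau_j=\sigma_j+\eta\delta\le2$. Its density is at most $\prod_j1/\max\{\sigma_j,\eta\delta\}\le2^m/\mu(A)$. We may thus use Lemma 4 to bound expectations over $\gamma'$, losing a factor of $2^m$.

*Moving to facets.* Define $\|r\|_\tau=\max_j|r^{(j)}|/\tau_j$, where $r^{(j)}$ is the $j$th coordinate. Then $\|\gamma'\|_\tau\le\frac12$. The pairs with $\|r_i\|_\tau\le1$ form a chain in $G=2A$, whose expected length is $\lesssim1$.

Every other pair has $2^k<\|r_i\|_\tau\le2^{k+1}$ for some integer $k\ge0$. Replace $r_i$ by a point $r_i'=(1-\lambda_i)\gamma'+\lambda_ir_i$ with $\lambda_i\in[0,1]$ and $\|r_i'\|_\tau=2^k$. Since $2^k\le\frac12+\lambda_i2^{k+1}$, we have $\lambda_i\ge\frac14$. By convexity of $D(v_i,\cdot)$, the new pairs form a $(2\delta,\eta/16)$-chain for $\gamma'$. They also satisfy $\|r_i'\|_\infty\le\frac32$.

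Split this chain according to $k$, and according to which of the $2m$ facets $r^{(j)}=\pm2^k\tau_j$ contains $r_i'$. A part can be nonempty only if $2^k\le2/\tau_j$. Its points lie in a fixed box $G$ with side $\tau_j$ in coordinate $j$, and side $\min\{2^{k+1}\tau_\ell,3\}$ in each coordinate $\ell\ne j$. For this box,
$$\frac{\mu(A+G)}{\mu(A)}\le3^m\prod_{\ell\ne j}\min\{2^k,2/\tau_\ell\}=3^m\prod_{\ell=2}^m\min\{2^k,2/\tau_\ell\}.$$
The equality holds because $2^k\le2/\tau_j\le2/\tau_1$, so the factors for $\ell=1$ and $\ell=j$ agree.

*Summing.* Applying Lemma 4 to every part, and then Lemma 1, gives
$$\mathbb E\,T(\gamma,\epsilon)\lesssim\ln\frac2\epsilon+\sum_{\delta\in\Delta}\ \sum_{k\ge0:\;2^k\le2/\tau_1}\ \prod_{\ell=2}^m\min\{2^k,2/\tau_\ell\}^{1/2}, \tag{6}$$
where $\tau_\ell\ge\eta(\sigma_\ell+\delta)$.

For part (b), each product is $\lesssim\prod_{\ell\ge2}(\sigma_\ell+\epsilon)^{-1/2}$. The inner sum has $\lesssim\ln(2+1/(\sigma_1+\epsilon))$ terms, and the outer sum has $\lesssim\ln(2/\epsilon)$ terms. This proves (b).

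For part (a), the inner sum is geometric because $m\ge2$, and is $\lesssim(\sigma+\delta)^{-(m-1)/2}$. At most $\log_2(1+\sigma/\epsilon)$ values $\delta\in\Delta$ satisfy $\delta\le\sigma+\epsilon$, and each contributes $\lesssim(\sigma+\epsilon)^{-(m-1)/2}$. The larger values are bounded by a geometric series whose total has this same order. Finally, the first term of (6) equals $\ln\frac2{\sigma+\epsilon}+\ln(1+\frac\sigma\epsilon)$, which is also within the claimed bound. ∎
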